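\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{sublemma}[theorem]{Sublemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{Stable Phase Retrieval and $\Lambda(p)$ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is shown that for $8\le p<\infty$, a closed translation-invariant subspace of real $L^p(\T)$ satisfies stable phase retrieval if and only if its spectrum is a $\Lambda(p)$ set. This is deduced from a uniform version of theorems of Zygmund and Mikheev: the $L^2$ norm of a function with $\Lambda(8)$ spectrum is controlled by its $L^2$ norm on any set $E$ of positive measure, with a constant depending only on $|E|$ and on the $\Lambda(8)$ constant.
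\end{abstract}

\maketitle

Let $\T=\R/\Z$, with Lebesgue measure, and write $e(x)=e^{2\pi ix}$. A subspace $V\subset L^p(\T,\R)$ satisfies real $L^p$-stable phase retrieval, or real $L^p$-SPR, if there exists $C<\infty$ for which
\begin{equation}\label{SPR}
\min\big(\norm{f-g}_p,\,\norm{f+g}_p\big)\le C\big\|\,|f|-|g|\,\big\|_p\quad\forall\,f,g\in V.
\end{equation}
The first infinite-dimensional subspaces of $L^2$ with this property are due to Calderbank, Daubechies, Freeman, and Freeman \cite{CDFF}. Christ, Pineau, and Taylor \cite{CPT} found examples among Fourier series, including the closed span of $\{\sin(2\pi4^nx)\}$ and variants of Rudin's constructions \cite{rudin}. Their argument has two ingredients. One is an inequality $\norm f_p\le K\norm f_2$ on $V$. The other is the orthogonality of products of pairs of basis functions, which allows every product of two coefficients of $f$ to be read off from $|f|^2$. This is an arithmetic condition, and it already fails for $\{\sin(2\pi3^nx)\}$. We show that for real Fourier series and $p\ge8$, the first ingredient alone suffices.

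Freeman, Oikhberg, Pineau, and Taylor \cite{FOPT} have shown that \eqref{SPR} is equivalent to the absence of almost disjoint pairs of unit vectors in $V$. For $p>2$, the inequality $\norm f_p\le K\norm f_2$ is equivalent to the absence of almost disjoint \emph{sequences}. The latter property is in general strictly weaker, as Rademacher series show. Abdalla, de Dios Pont, Ramos, and Taylor \cite{ADRT} have characterized real $L^2$-SPR for spans of independent centered random variables. Our concern is the corresponding question for translation-invariant spaces.

\begin{definition}
Let $2<p<\infty$. A set $\Lambda\subset\Z$ is a $\Lambda(p)$ set if there exists $K<\infty$ such that $\norm f_p\le K\norm f_2$ for every trigonometric polynomial $f$ whose spectrum $\{n:\widehat f(n)\ne0\}$ lies in $\Lambda$. The least such $K$ is the $\Lambda(p)$ constant of $\Lambda$.
\end{definition}

For $\Lambda=-\Lambda$, let $V_\Lambda$ be the space of all real-valued functions in $L^p(\T)$ with spectrum in $\Lambda$. Every closed translation-invariant subspace of $L^p(\T,\R)$ has this form.

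\begin{theorem}\label{thm:SPR}
Let $8\le p<\infty$ and $\Lambda=-\Lambda\subset\Z$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ is a $\Lambda(p)$ set.
\item[(ii)] $V_\Lambda$ satisfies real $L^p$-SPR.
\item[(iii)] For each $\delta>0$ there exists $C<\infty$ such that whenever $|E|\ge\delta$,
\[\min\big(\norm{f-g}_p,\,\norm{f+g}_p\big)\le C\big\|\,|f|-|g|\,\big\|_{L^1(E)}\quad\forall\,f,g\in V_\Lambda.\]
\end{enumerate}
When they hold, $V_\Lambda$ satisfies real $L^q$-SPR for every $q\in[1,p]$.
\end{theorem}

Thus recovery remains stable even if $|f|$ is observed only on an arbitrary set of measure $\delta$. The theorem rests on the following uncertainty principle, in which $f$ may be complex-valued.

\begin{theorem}\label{thm:uniform}
For every $K<\infty$ and $\delta>0$ there exists $c>0$ with the following property. If $\Lambda\subset\Z$ has $\Lambda(8)$ constant at most $K$, if $f\in L^2(\T)$ has spectrum in $\Lambda$, and if $|E|\ge\delta$, then
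\begin{equation}\label{uniform}
\norm f_{L^2(E)}\ge c\norm f_2.
\end{equation}
\end{theorem}

With $c$ depending on the set $E$, inequality \eqref{uniform} is due to Zygmund \cite{zygmund} for lacunary spectra, and to Mikheev \cite{mikheev} for all $\Lambda(p)$ sets with $p>2$; see also \cite{HJ}. That gives uniqueness in phase retrieval. It does not give stability, for which $E$ must be allowed to vary with $f$. Nazarov \cite{nazarov} obtained an explicit constant depending on $E$ only through $|E|$, under the arithmetic hypothesis that nonzero integers have a bounded number of representations as differences of elements of $\Lambda$. We know of no earlier uniform estimate under a $\Lambda(p)$ hypothesis alone, for any $p$. Our proof gives no explicit value of $c$, and it leaves open the case of general $\Lambda(p)$ sets with $2<p<8$.

\begin{example}
Let $\Gamma\subset\mathbb N$ be any $\Lambda(8)$ set, and let $P$ be a real trigonometric polynomial. The closed real span of $\{P(nx):n\in\Gamma\}$ satisfies real $L^q$-SPR for $1\le q\le8$.
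\end{example}

Indeed, a finite union of dilates of $\Gamma$ is a $\Lambda(8)$ set. One may take for $\Gamma$ any Sidon set, any set with a bounded number of representations of each integer as a sum of four elements \cite{rudin}, or any of Bourgain's random $\Lambda(8)$ sets \cite{bourgain}.

\begin{example}
Fix $k\ge2$, and let $\Lambda$ consist of all sums $\pm3^{n_1}\pm\dots\pm3^{n_k}$ with $0\le n_1<\dots<n_k$. Then $V_\Lambda$ satisfies real $L^p$-SPR for every $p\in[1,\infty)$.
\end{example}

This is a $\Lambda(p)$ set for all $p$ by a theorem of Bonami \cite{bonami}. Some nonzero integers have infinitely many representations as differences of its elements, so neither the hypotheses of \cite{CPT} nor those of \cite{nazarov} are satisfied.

\medskip
We first deduce Theorem~\ref{thm:SPR} from Theorem~\ref{thm:uniform}.

\begin{proof}[Proof of Theorem~\ref{thm:SPR}]
Assume (i). By Theorem~\ref{thm:uniform} there exists $c>0$ such that $|\{|u|<c\norm u_2\}|<\delta/3$ for every $u\in V_\Lambda$. Apply this to $u=f\pm g$. On a subset of $E$ of measure at least $\delta/3$,
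\[\big||f|-|g|\big|=\min(|f-g|,|f+g|)\ge c\min(\norm{f-g}_2,\norm{f+g}_2).\]
Together with (i), this gives (iii). Both (ii) and the final assertion follow from (iii).

That (ii) implies (i) is contained in \cite{FOPT}; here is a direct argument. Given $u\in V_\Lambda$, apply \eqref{SPR} with $f+g=u$ and $f-g=u(\cdot+t)$ to obtain
$\norm u_p^p\le C^p\int|u(x)|^{p/2}|u(x+t)|^{p/2}\,dx$.
Integration in $t$ gives $\norm u_p\le C\norm u_{p/2}$, whence $\norm u_p\le C'\norm u_2$ by H\"older's inequality. Taking real and imaginary parts gives (i).
\end{proof}

\medskip
We turn to Theorem~\ref{thm:uniform}. From now on $K\ge1$ is fixed, and all constants may depend on it. A trigonometric polynomial $f$ is \emph{admissible} if $\norm f_2=1$ and its spectrum has $\Lambda(8)$ constant at most $K$. We write $\mu_f(n)=|\widehat f(n)|^2$. Measures on $\Z$ are nonnegative and finitely supported, and $|\mu|$ denotes total mass.

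If $\mu,\nu$ are supported in a set with $\Lambda(4)$ constant at most $K$, then by Parseval's identity and Cauchy-Schwarz,
\begin{equation}\label{four}
\sum_h\Big(\sum_n\sqrt{\mu(n)\nu(n+h)}\Big)^2\le K^4|\mu|\,|\nu|.
\end{equation}
Define the even functions
\[w_\mu(h)=\sum_n\sqrt{\mu(n)\mu(n+h)},\qquad W_\mu=w_\mu*w_\mu.\]
They are the Fourier transforms of $|F|^2$ and $|F|^4$, where $F=\sum\sqrt{\mu(n)}\,e(nx)$. So if $|\mu|=1$ and the support of $\mu$ has $\Lambda(8)$ constant at most $K$, then
\begin{equation}\label{eight}
\norm{w_\mu}_{\ell^2}\le K^2,\qquad\norm{W_\mu}_{\ell^2}\le K^4.
\end{equation}
The exponent $8$ enters the proof only through the second of these bounds.

For $d\ge0$, the \emph{$d$-cube} with base $n\in\Z$ and generators $s\in(\Z\setminus\{0\})^d$ consists of the points $n+\omega\cdot s$ with $\omega\in\{0,1\}^d$. These need not be distinct. It is well known that $\Lambda(p)$ sets contain no cubes of large dimension \cite{mikheev,FP}. We need the following form of this fact: there exists $d_0=d_0(K)$ such that
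\begin{equation}\label{nocubes}
\text{no set with $\Lambda(4)$ constant at most $K$ contains a $d_0$-cube.}
\end{equation}
To see this, choose $r$ with $(3/2)^r>K^4$. An $r$-cube with distinct points has at least $6^r$ additive quadruples, and is excluded by \eqref{four}. Every $6^r$-cube contains such an $r$-cube. For either one generator occurs $2^r$ times, which gives a progression of length $2^r$, or there are $3^r$ distinct generators, from which $r$ with distinct subset sums can be selected greedily.

We count cubes with weights of the type occurring in the Gowers norms \cite{gowers}. For $s\in(\Z\setminus\{0\})^d$ let
\[m_\mu(n,s)=\prod_{\omega\in\{0,1\}^d}\mu(n+\omega\cdot s)^{2^{-d}},\]
and put
\[G_\mu(s)=\sum_nm_\mu(n,s),\qquad\Phi_d(\mu)=\sum_{n,s}m_\mu(n,s)^2.\]
As functions of $\mu$, both $m_\mu$ and $G_\mu$ are increasing, homogeneous of degree one, and superadditive by H\"older's inequality. Translating $\mu$ does not change $G_\mu$. With $\mu^h(n)=\sqrt{\mu(n)\mu(n+h)}$,
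\begin{equation}\label{recursion}
\Phi_{d+1}(\mu)=\sum_s\sum_{n\ne n'}m_\mu(n,s)\,m_\mu(n',s)=\sum_{h\ne0}\Phi_d(\mu^h).
\end{equation}
If the support of $\mu$ has $\Lambda(4)$ constant at most $K$, then \eqref{four} and induction on $d$ give
\begin{equation}\label{upper}
\Phi_d(\mu)\le K^{4d}|\mu|^2,\qquad
\norm{G_\mu}_{\ell^2}^2=\Phi_d(\mu)+\Phi_{d+1}(\mu)\le2K^{4d+4}|\mu|^2.
\end{equation}

The plan is to show that if $f$ nearly vanishes on a set of measure $\delta$, then $\Phi_d(\mu_f)$ is bounded below, for as large a $d$ as we please. There are two steps. The first, which uses the connectedness of $\T$, produces from $f$ many functions with disjoint spectra that nearly vanish on a common set.

\begin{lemma}\label{lemma:split}
For any $\delta>\delta'>0$, $\eta>0$, and $k\ge2$ there exist $\eps>0$ and $L<\infty$ with the following property. Let $f$ be admissible, $|E|\ge\delta$, and $\norm f_{L^2(E)}\le\eps$. Then there exist $E'\subset E$ with $|E'|\ge\delta'$, and admissible $f_1,\dots,f_k$ with disjoint spectra, such that $\mu_{f_i}\le L\mu_f$ and $\norm{f_i}_{L^2(E')}\le\eta$ for each $i$.
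\end{lemma}

The second step extracts from such functions pieces which still nearly vanish, and whose spectra can be translated so as to overlap. It is essential that its constants do not depend on $k$.

\begin{proposition}\label{prop:align}
For any $\eta>0$ there exist $\eps>0$ and $M<\infty$ with the following property. Let $f_1,\dots,f_k$ be admissible, with disjoint spectra whose union $\Lambda$ has $\Lambda(8)$ constant at most $K$. Suppose that $\norm{f_i}_{L^2(E)}\le\eps$ for each $i$. Then there exist finitely many admissible $g_z$, weights $\pi_z>0$, integers $n_z$, and a measure $\lambda$ of mass at most $1$ supported in a union of at most $M$ translates of $\Lambda$, such that
\begin{enumerate}
\item[(a)] the spectrum of each $g_z$ lies in that of a single $f_i$, and $\norm{g_z}_{L^2(E)}\le\eta$;
\item[(b)] $\sum_z\pi_z\ge M^{-1}$ and $\sum_z\pi_z\mu_{g_z}\le k^{-1}\sum_i\mu_{f_i}$;
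\item[(c)] $\mu_{g_z}(n)\le M\lambda(n-n_z)$ for all $n$ and $z$.
\end{enumerate}
\end{proposition}

Granting these two results for the moment, we prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We claim that for every $d\ge1$ and $\delta>0$ there exist $\eps,c>0$ such that for admissible $f$,
\begin{equation}\label{claim}
|E|\ge\delta\ \text{ and }\ \norm f_{L^2(E)}\le\eps\quad\Longrightarrow\quad\Phi_d(\mu_f)\ge c.
\end{equation}
Since $\Phi_{d_0}(\mu_f)=0$ by \eqref{nocubes}, the case $d=d_0$ proves the theorem for polynomials. The general case follows by approximation.

For $d=1$, Lemma~\ref{lemma:split} with $k=2$ gives $\Phi_1(\mu_f)=\sum_{n\ne n'}\mu_f(n)\mu_f(n')\ge L^{-2}$.

Assume the claim for $d$, and let $\eta,c$ be the constants that it provides for sets of measure $\delta/2$. Let $\eps_1,M$ be the constants that Proposition~\ref{prop:align} provides for this $\eta$. Let $k$ be large. If $|E|\ge\delta$ and $\norm f_{L^2(E)}$ is sufficiently small, Lemma~\ref{lemma:split} yields $f_1,\dots,f_k$ and a set $E'$ with $|E'|\ge\delta/2$ and $\norm{f_i}_{L^2(E')}\le\eps_1$. Apply the proposition to them. Write $\mu_i=\mu_{f_i}$, $\mu=k^{-1}\sum\mu_i$, and $\nu_z=\mu_{g_z}$.

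By (a) and the induction hypothesis, $\norm{G_{\nu_z}}_{\ell^2}^2\ge\Phi_d(\nu_z)\ge c$. By (c), $G_{\nu_z}\le MG_\lambda$. Hence $\langle G_{\nu_z},G_\lambda\rangle\ge c/M$. By (a), (b), and superadditivity, $\sum_z\pi_zG_{\nu_z}\le k^{-1}\sum_iG_{\mu_i}$. Therefore
\[\Big\langle k^{-1}\sum_iG_{\mu_i},\,G_\lambda\Big\rangle\ge cM^{-2}.\]
The support of $\lambda$ has $\Lambda(4)$ constant at most $MK$, so \eqref{upper} bounds $\norm{G_\lambda}_{\ell^2}$. It follows that
\[k^{-2}\sum_{i,i'}\langle G_{\mu_i},G_{\mu_{i'}}\rangle\ge c_1,\]
with $c_1>0$ independent of $k$. By \eqref{upper} the terms with $i=i'$ contribute at most $2K^{4d+4}/k$, and we fix $k$ so that this is at most $c_1/2$. In the other terms the two cubes have distinct bases, since the $\mu_i$ have disjoint supports. So by \eqref{recursion} and superadditivity, those terms contribute at most $\Phi_{d+1}(\mu)\le L^2\Phi_{d+1}(\mu_f)$. Thus $\Phi_{d+1}(\mu_f)\ge c_1/(2L^2)$.
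\end{proof}

\medskip
The proof of Lemma~\ref{lemma:split} uses translations that move the zero set of $f$ only slightly, a device of Amrein and Berthier \cite{AB} which also underlies \cite{nazarov}. To obtain disjoint spectra, rather than mere linear independence, we combine it with the following fact.

\begin{sublemma}\label{sub:poly}
For each $\eta\in(0,1)$ there exists $N$ with the following property. If $\nu$ is a compactly supported probability measure on $\mathbb C$ and is not a point mass, then there exist polynomials $P_1,P_2$ of degree at most $N$ and disjoint open sets $O_1,O_2$ such that $\int|P_i|^2\,d\nu=1$ and $\int_{O_i}|P_i|^2\,d\nu>1-\eta$.
\end{sublemma}

\begin{proof}
Suppose that for each $N$ there is a counterexample $\nu_N$. After an affine change of variable, $\nu_N$ has mean $0$ and variance $1$. With $R=2\eta^{-1/2}$, the choice $P_1=1$, $O_1=\{|\zeta|<R\}$ is acceptable. So the normalized monomials of degree at most $N$ are not acceptable for $O_2=\{|\zeta|>R\}$. This implies that $\eta\int|\zeta|^{2l}\,d\nu_N\le R^{2l}$ for $l\le N$. A subsequence therefore converges, weakly and in all moments, to a compactly supported measure $\nu$ of variance $1$.

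Let $\zeta_1\ne\zeta_2$ be points of the support of $\nu$ at maximal distance. Then $\zeta_1$ is the unique point of the support farthest from $2\zeta_2-\zeta_1$. Hence the powers $(\zeta-2\zeta_2+\zeta_1)^l$, normalized in $L^2(\nu)$, concentrate at $\zeta_1$ as $l\to\infty$. The same holds with the indices interchanged. This gives $P_i,O_i$ for $\nu$. After renormalization they serve for all late terms of the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:split}]
It suffices to treat $k=2$. Indeed, to pass from $k$ to $k+1$, first produce $k$ functions which are sufficiently small on a set of measure $(\delta+\delta')/2$, and then split the last of them. We may assume $\eta<1$. Let $N$ be given by Sublemma~\ref{sub:poly} for the parameter $\eta^2/4$.

Suppose that $(f^j,E_j)$ is a counterexample with $\eps=1/j$ and $L=j$. Pass to a subsequence along which the distribution of $|f^j|$ converges weakly, and let $a$ be the mass of the limit at $0$. If $r_j\to0$ slowly enough, the sets $Z_j=\{|f^j|\le r_j\}$ satisfy $|Z_j|\to a$ and $|E_j\setminus Z_j|\to0$. Thus $a\ge\delta$. Also $a<1$, since $\norm{f^j}_2=1$ and $\norm{f^j}_4\le K$.

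Fix $0<\gamma<\min\big(a(1-a),(\delta-\delta')/N\big)$. The function $t\mapsto|(Z_j+t)\setminus Z_j|$ is continuous, vanishes at $0$, and has mean $|Z_j|(1-|Z_j|)$. For large $j$ it therefore takes the value $\gamma$ at some point $t_j$. Passing to a further subsequence, assume that the images of $\mu_{f^j}$ under $n\mapsto e(nt_j)$ converge weakly to a measure $\nu$. If $\nu$ were a point mass at $\zeta$, then $\norm{f^j(\cdot+t_j)-\zeta f^j}_2\to0$. Then $f^j$ would tend to $0$ in measure on $Z_j\cup(Z_j+t_j)$, whose measure tends to $a+\gamma$. This contradicts the definition of $a$.

So Sublemma~\ref{sub:poly} provides $P_i,O_i$ for $\nu$. The functions
\[F_i^j(x)=\sum_nP_i(e(nt_j))\,\widehat{f^j}(n)\,e(nx),\qquad i=1,2,\]
have $L^2$ norms tending to $1$. They are linear combinations of the translates $f^j(x+lt_j)$, $0\le l\le N$, with coefficients independent of $j$. Hence they tend to $0$ uniformly on
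\[E_j'=\{x\in E_j:x+lt_j\in Z_j\text{ for }0\le l\le N\},\]
and $|E_j'|\ge\delta-N\gamma-o(1)>\delta'$. Delete from $F_i^j$ the frequencies with $e(nt_j)\notin O_i$. For large $j$ this changes $F_i^j$ by at most $\eta/2$ in $L^2$. After normalization we obtain two functions with the required properties, with $L$ independent of $j$. This is a contradiction.
\end{proof}

\medskip
The pieces in Proposition~\ref{prop:align} will be cut out by Fourier multipliers which nearly commute with multiplication by $\one_E$. We find them as almost invariant functions for a random walk on the spectrum.

By a \emph{chain} we mean a probability measure $\mu$, whose finite support $\Lambda$ has $\Lambda(8)$ constant at most $K$, together with a Markov transition matrix $Q$ on $\Lambda$ such that $Q(n,n)\ge\frac12$ and
\begin{equation}\label{chain}
\mu(m)Q(m,n)=\mu(n)Q(n,m)\le\sqrt{\mu(n)\mu(m)}\,b(m-n)
\end{equation}
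for some $b$ with $\norm b_{\ell^2}\le2$. Then $0\le Q\le I$ as an operator on $L^2(\mu)$. We write $w=w_\mu$, $W=W_\mu$, and
\[\cE(\psi)=\langle(I-Q)\psi,\psi\rangle_{L^2(\mu)}=\tfrac12\sum_{n,m}\mu(n)Q(n,m)\big(\psi(n)-\psi(m)\big)^2.\]

\begin{lemma}\label{lemma:chain}
For any sequence of chains there exists $\theta>0$ with the following property. For each $\gamma>0$ there exists $M<\infty$ such that infinitely many chains of the sequence admit finite families of functions $\psi_z\ge0$ on $\Lambda$ and weights $\pi_z>0$ for which
\begin{enumerate}
\item[(i)] $\nu_z=\psi_z^2\mu$ is a probability measure supported in a single communicating class of $Q$, and $\cE(\psi_z)\le\gamma$;
\item[(ii)] $\sum_z\pi_z\ge\theta$ and $\sum_z\pi_z\psi_z^2\le1$;
\item[(iii)] $\sqrt{\nu_z(n)\nu_z(m)}\le Mw(m-n)$ for all $(n,m)$ outside a set of $\nu_z\times\nu_z$ measure at most $\gamma$.
\end{enumerate}
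\end{lemma}

We derive the proposition from this lemma before proving the lemma itself.

\begin{proof}[Proof of Proposition~\ref{prop:align}]
Suppose that for some $\eta\in(0,1)$ there is a sequence of counterexamples with $\eps=1/j$ and $M=j$. We suppress the index $j$. Let $f=k^{-1/2}\sum f_i$ and $\mu=\mu_f$. Put
\[\ell(n,m)=\sqrt{\mu(n)\mu(m)}\,\big|\widehat{\one_E}(m-n)\big|\]
if $n\ne m$ lie in the spectrum of the same $f_i$, and $\ell(n,m)=0$ otherwise. Let $\Delta(n)=\mu(n)^{-1}\sum_m\ell(n,m)$. By \eqref{four} and duality, $\norm\Delta_{L^2(\mu)}\le K^2$. The formula
\[\mu(n)Q(n,m)=\frac{\ell(n,m)}{2\max(1,\Delta(n),\Delta(m))}\qquad(n\ne m)\]
defines a chain. Lemma~\ref{lemma:chain} provides $\theta$. Let $\gamma$ be small in terms of $\theta,\eta,K$. Let $M,\psi_z,\pi_z$ now be those of the lemma, for a large index $j$.

We first show that most of the functions $F_z=\sum_n\psi_z(n)\widehat f(n)e(nx)$ are small on $E$. By (i), $F_z$ is admissible and its spectrum lies in that of a single $f_i$. Define $r$ on $\Lambda$ by $r=k^{-1/2}\widehat{\one_Ef_i}$ on the spectrum of $f_i$. Then $\norm r_{\ell^2}\le\eps$. Expand $\int_E|F_z|^2$ as a double sum over the spectrum of the relevant $f_i$. As in the IMS localization formula, insert the identity
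\[2\psi_z(n)\psi_z(m)=\psi_z(n)^2+\psi_z(m)^2-(\psi_z(n)-\psi_z(m))^2.\]
This gives
\[\int_E|F_z|^2\le\sum_n\psi_z(n)^2|\widehat f(n)r(n)|+\tfrac12\sum_{n,m}\ell(n,m)\big(\psi_z(n)-\psi_z(m)\big)^2.\]
The pairs with $\max(\Delta(n),\Delta(m))>\gamma^{-1/2}$ have total $\ell$-mass at most $2K^4\gamma^{1/2}$. For all other pairs, $\ell(n,m)\le2\gamma^{-1/2}\mu(n)Q(n,m)$. Using (i) and (ii), which also imply $\sum\pi_z\le1$, we obtain
\[\sum_z\pi_z\int_E|F_z|^2\le\eps+4K^4\gamma^{1/2}.\]
Consequently the indices $z$ with $\norm{F_z}_{L^2(E)}\le\eta/4$ have total weight at least $\theta/2$. Discard the others.

Next we align the spectra. Fix $z$ and write $\nu=\nu_z$. Call a pair \emph{good} if it satisfies the inequality in (iii). Call $n$ \emph{typical} if $(n,m)$ is good for all $m$ outside a set of $\nu$-measure at most $\gamma^{1/2}$. The atypical points have measure at most $\gamma^{1/2}$. By \eqref{eight},
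\[\sum_{n,m}\sqrt{\nu(n)\nu(m)}\,W(m-n)=\langle W,w_\nu\rangle\le K^6.\]
So by Markov's inequality, the good pairs $(n_1,n_2)$ of typical points with
\begin{equation}\label{anchors}
0<W(n_2-n_1)\le4K^6\sqrt{\nu(n_1)\nu(n_2)}
\end{equation}
have $\nu\times\nu$ measure at least $\frac12$. Let $D_z$ be the set of differences $n_2-n_1$ of these pairs. Then
\[\tfrac12\le M\sum_{h\in D_z}w(h)w_\nu(h)\le MK^2\Big(\sum_{h\in D_z}w(h)^2\Big)^{1/2}.\]
Since $\sum w^2\le K^4$, some $h$ belongs to $D_z$ for a set of indices $z$ of total weight at least $\theta/(8M^2K^8)$. Fix this $h$ and retain only these indices.

The probability measure $\lambda_0(n)=w(n)w(h-n)/W(h)$ does not depend on $z$. For each $z$ choose a pair $(n_1,n_2)$ as above with difference $h$, and put $n_z=n_1$. If $(n_1,n)$ and $(n_2,n)$ are both good, then by \eqref{anchors},
\[\lambda_0(n-n_z)=\frac{w(n-n_1)w(n_2-n)}{W(h)}\ge\frac{\nu_z(n)}{M_1},\qquad M_1=4K^6M^2.\]
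This holds outside a set of $\nu_z$-measure at most $2\gamma^{1/2}$. By greedy selection there is a union $\Gamma$ of at most $M_1\gamma^{-1/2}$ translates of $\Lambda$ such that $\lambda_0((\Lambda+t)\setminus\Gamma)\le\gamma^{1/2}/M_1$ for every $t\in\Z$. Let $\lambda=\one_\Gamma\lambda_0$. Then $\nu_z(n)\le M_1\lambda(n-n_z)$ outside a set of $\nu_z$-measure at most $3\gamma^{1/2}\le\eta^2/16$.

Delete these exceptional frequencies from $F_z$, and normalize, to obtain $g_z$. Then $\norm{g_z}_{L^2(E)}\le\eta$ and $\mu_{g_z}\le2\nu_z$. With the weights $\pi_z/2$, conclusions (a), (b), (c) hold with a constant independent of $j$. For large $j$ this is a contradiction.
\end{proof}

\medskip
It remains to prove Lemma~\ref{lemma:chain}. We will show that the walk eventually stops spreading, because continued spreading would produce cubes. The computations are pointwise versions of entropy inequalities, and the use of conditionally independent copies follows the entropy method in additive combinatorics \cite{tao}. An ultraproduct keeps track of the constants.

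Fix a sequence of chains, indexed by $j$. Consider the tree in which every vertex has a countable infinity of neighbors. For each $j$, run the stationary chain along this tree, so that each vertex carries a random variable with law $\mu$. By reversibility the joint law does not depend on the choice of a root. Given the variable at a vertex, the branches at that vertex are independent and identically distributed. We use the same capital letter for a vertex and its variable. Countably many auxiliary variables will be adjoined below. All these variables take finitely many values.

We write $P(X)$ and $P(X|Y)$ for the probability, and the conditional probability, \emph{of the observed value} of $X$. These are positive random variables, computed in the $j$th space, as are expectations. They obey the usual product and Bayes rules.

Form the ultraproduct of these probability spaces along a nonprincipal ultrafilter, with its Loeb measure $\mathbb P$ \cite{loeb}. This is a countably additive probability measure, which assigns to a sequence of events the ultralimit of their probabilities. Sequences of random variables become hyperreal-valued functions. At a sample point, we write $u\preceq v$ if $u\le Tv$ for some ordinary real number $T$, which may depend on the point. We write $u\asymp v$ if $u\preceq v\preceq u$. Such relations are asserted $\mathbb P$-almost surely. As there are only countably many vertices, we may apply them to vertices that depend on the sample point.

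Suppose that $q\ge0$ is nonrandom and that $\sum_xq(x,y)\le T$ for all $y$, with $T$ independent of $j$. Then
\begin{equation}\label{basic}
\mathbb E\,\frac{q(X,Y)}{P(X|Y)}\le T,\qquad\text{and hence}\qquad q(X,Y)\preceq P(X|Y).
\end{equation}
In particular $P(X|Y)\preceq P(X|Y,Z)$, which we use freely. If $X,Y$ take values in $\Lambda$ and $Z$ is arbitrary, then
\begin{equation}\label{entropy}
P(X|Z)\,P(Y|Z)\,P(Y-X|Z)\preceq P(X,Y|Z)^2.
\end{equation}
Indeed, by \eqref{four} and Cauchy-Schwarz the square root of the left-hand side has sum at most $K^2$ over all pairs of values of $X$ and $Y$, so \eqref{basic} applies.

For distinct vertices $X,Y$ define the \emph{level}
\[\rho(X,Y)=\frac{P(X,Y)}{\mu(X)\mu(Y)}.\]
Informally, $1/\rho(X,Y)$ is the measure of the set over which the walk from $X$ has spread when it reaches $Y$. Let $\cL$ be the countable set of all levels at the given sample point. If $Y$ lies between $X$ and $Z$, then $P(X|Z)\preceq P(X|Y,Z)=P(X|Y)$, so
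\begin{equation}\label{monotone}
\rho(X,Z)\preceq\rho(X,Y).
\end{equation}
Moreover, for every $\alpha\in\cL$ and every vertex $X$,
\begin{equation}\label{branches}
\text{infinitely many branches at $X$ contain a $Y$ with $\rho(X,Y)\preceq\alpha$.}
\end{equation}
To see this, let $\alpha=\rho(X_0,Y_0)$. Choose $Y_1,Y_2,\dots$ at the same distance from $X_0$ as $Y_0$, in distinct new branches. The levels $\rho(X_0,Y_i)$ are exchangeable, so the probability that $\alpha$ is strictly smaller than $m$ specified others is at most $1/(m+1)$. This proves \eqref{branches} for $X=X_0$. For any other $X$, take $Y_i$ with $\rho(X_0,Y_i)\le\alpha$ in a branch not containing $X$. Then $\rho(X,Y_i)\preceq\alpha$ by \eqref{monotone}, and the case already proved applies at $X$.

The first consequence of the $\Lambda(8)$ hypothesis is that a bound of the form \eqref{chain} persists for any number of steps.

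\begin{sublemma}\label{sub:steps}
For distinct vertices $X,Y$,
\begin{equation}\label{near}
P(X,Y)\asymp\sqrt{\mu(X)\mu(Y)}\,w(Y-X).
\end{equation}
If $Y$ lies strictly between $X$ and $Z$, and $S=(Y-X,Z-Y)$, then
\begin{equation}\label{bridge}
P(Y|X,Z)\asymp\frac{w(Y-X)\,w(Z-Y)}{W(Z-X)},\qquad P(X|S)\preceq\frac1{\rho(X,Z)}.
\end{equation}
\end{sublemma}

\begin{proof}
Let $U=Y-X$, and suppose that $P(X,Y)\preceq\sqrt{\mu(X)\mu(Y)}\,b(U)$ for some nonrandom $b$ with bounded $\ell^2$ norm. By \eqref{basic},
\begin{equation}\label{givenU}
\frac{\sqrt{\mu(X)\mu(Y)}}{w(U)}\preceq P(X|U)=\frac{P(X,Y)}{P(U)},
\end{equation}
so $P(U)\preceq w(U)b(U)$. But $w(U)^2+b(U)^2\preceq P(U)$, again by \eqref{basic}. Hence
\begin{equation}\label{difference}
b(U)\asymp w(U),\qquad P(U)\asymp w(U)^2.
\end{equation}
Together with \eqref{givenU}, this gives \eqref{near} for such a pair. By \eqref{chain}, it applies to adjacent vertices.

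Now let $Y$ lie between $X$ and $Z$, and suppose that \eqref{near} holds for $(X,Y)$ and $(Y,Z)$. Write $v=w(Y-X)w(Z-Y)$, and this time let $U=Z-X$. By the Markov property, $P(X,Y,Z)\asymp\sqrt{\mu(X)\mu(Z)}\,v$. By \eqref{basic}, $v/W(U)\preceq P(Y|X,Z)$. Therefore
\[P(X,Z)\preceq\sqrt{\mu(X)\mu(Z)}\,W(U).\]
By \eqref{eight}, the preceding paragraph applies to $(X,Z)$ with $b=W$. This proves \eqref{near} by induction on distance. It also shows that $W(U)\asymp w(U)$, which gives the first relation in \eqref{bridge}. Finally, by \eqref{basic} and \eqref{difference},
\[P(S)=P(S|U)P(U)\succeq\frac v{W(U)}\,w(U)^2\asymp v\,w(U).\]
Dividing $P(X,Y,Z)$ by $P(S)$ gives the second relation.
\end{proof}

The absence of cubes enters through a weighted form of the pigeonhole argument in Hilbert's cube lemma. Let $\sigma=K^{-8}W^2$, an even measure of mass at most $1$ which is positive on $\Lambda-\Lambda$. Give a tuple of generators $s$ the weight $\tilde\sigma(s)=\prod_i(\sigma*\sigma)(s_i)$. For $n\in\Lambda$, let $\kappa_d(n)$ be the minimum of $1/\tilde\sigma(s)$ over all $d$-cubes in $\Lambda$ with base $n$. Thus $\kappa_0=1$, $\kappa_d\ge1$ for all $d$, and $\kappa_d=\infty$ for $d\ge d_0$.

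\begin{sublemma}\label{sub:cube}
Let $X,X'$ be $\Lambda$-valued random variables in the $j$th space. There exists $\xi\ge0$ with $\mathbb E\xi\le d_0+1$ such that at each sample point, some $d<d_0$ satisfies
\[\kappa_d(X)\le\sigma(X'-X)^{-3}\qquad\text{and}\qquad1\le\xi\,\kappa_d(X)\,P(X|X').\]
\end{sublemma}

\begin{proof}
For $x'\in\Lambda$ and each tuple $s$ that generates some cube in $\Lambda$, choose among the bases of such cubes a point $y=y(x',s)$ maximizing $\sigma(x'-y)$. Put
\[q(x,x')=\sigma(x'-x)+\sum_{s:\ y(x',s)=x}\tilde\sigma(s).\]
Only tuples of lengths $0,\dots,d_0-1$ occur, so $\sum_xq(x,x')\le d_0+1$. Let $\xi=q(X,X')/P(X|X')$.

Let $t=1/\sigma(X'-X)\ge1$. Let $d$ be the largest index with $\kappa_d(X)\le t$, and let $s$ attain $\kappa_d(X)$. If $y(X',s)=X$, then $q(X,X')\ge1/\kappa_d(X)$, and $d$ has the required properties. Otherwise $h=y(X',s)-X$ is nonzero, and $(s,h)$ generates a cube in $\Lambda$ with base $X$. Moreover
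\[(\sigma*\sigma)(h)\ge\sigma\big(y(X',s)-X'\big)\,\sigma(X'-X)\ge t^{-2}.\]
Hence $t<\kappa_{d+1}(X)\le t^3$. Since $q(X,X')\ge1/t$, the index $d+1$ has the required properties.
\end{proof}

For a vertex $C$ and $\alpha\in\cL$, define
\[\kappa(C,\alpha)=\max\big\{\kappa_d(C):\ \kappa_d(C)\preceq(\alpha/\beta)^{30}\text{ for some }\beta\in\cL\big\}.\]
The index $d=0$ always qualifies. As a function of $\alpha$, this quantity is nondecreasing with respect to $\preceq$, and takes at most $d_0$ values. The next estimate shows that it limits how far the level can fall.

\begin{sublemma}\label{sub:key}
For each $\theta>0$ there exists $T=T(\theta,K)<\infty$ with the following property. Let $A,B,C,D$ be distinct vertices, in this order on a path. Let $S=(C-B,D-C)$ and $\alpha=\max(\rho(B,C),\rho(C,D))$. Then with probability at least $1-\theta$,
\begin{equation}\label{key}
1\le T\,\kappa(C,\alpha)\,P(B|S)\,\rho(A,B).
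\end{equation}
\end{sublemma}

\begin{proof}
Let $\cO$ be the union of the branches at $A$ that do not contain $B$. Adjoin $m=\lceil2/\theta\rceil$ triples $(B',C',D')$ which, conditionally on $(A,S)$, are copies of $(B,C,D)$, independent of each other and of the tree. Each copy is a translate of $(B,C,D)$ by $H=C'-C$. By the Markov property, the joint law of $A$, the variables in $\cO$, and the $m+1$ triples is invariant under permutations of the triples. In particular, with probability at least $1-\theta/2$ some copy satisfies $\alpha'\le\alpha$, where $\alpha'=\max(\rho(B',C'),\rho(C',D'))$.

For each copy, the ratios $\xi_1=P(C|C')/P(C|C',A,S)$ and $\xi_2=P(A)/P(A|S)$ have expectations at most $1$. Moreover
\[P(C|C')=\xi_1P(B|A,S)=\xi_1P(B|S)\frac{P(A|B)}{P(A|S)}=\xi_1\xi_2\,P(B|S)\,\rho(A,B).\]
Apply Sublemma~\ref{sub:cube} to $(C,C')$, and then Markov's inequality. This yields $T$ such that with probability at least $1-\theta/2$, for every copy there is an index $d$ with
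\[\kappa_d(C)\le K^{24}W(H)^{-6},\qquad1\le T\kappa_d(C)P(B|S)\rho(A,B).\]
It therefore suffices to prove that almost surely on the event $\alpha'\le\alpha$,
\begin{equation}\label{goal}
W(H)\succeq(\beta/\alpha)^5\quad\text{for some }\beta\in\cL.
\end{equation}

By \eqref{branches}, choose $Z\in\cO$ with $\rho(Z,A)\preceq\alpha$. By \eqref{branches} again, some $Y\in\cO$ satisfies $\rho(A,Y)\preceq\rho(Z,D)$. By symmetry the same statement holds with $D'$ in place of $D$. So there is $\beta\in\cL$ with $\beta\preceq\rho(Z,D)$ and $\beta\preceq\rho(Z,D')$. By \eqref{monotone}, all levels within $(Z,A,B,C,D)$ or within $(Z,A,B',C',D')$ are $\succeq\beta$. Put $\chi=\alpha/\beta$.

We first bound $P(H|Z)$ from below. Let $U=D-B$. Since $H=B'-B$, Bayes' rule gives
\begin{align*}
P(C|Z,H)\preceq P(C|Z,A,B,D,B')&=P(C|B,D)\,\frac{P(B'|A,S)}{P(B'|Z,A,B,D)}\\
&\preceq P(C|B,D)\,\frac{P(B'|A,S)}{P(B'|A,U)}.
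\end{align*}
The last fraction has the same law as
\[\frac{P(B|A,S)}{P(B|A,U)}=\frac{P(S|A,B,U)}{P(S|A,U)}=\frac{P(C|B,D)}{P(S|A,U)}.\]
This is $\preceq1$ by \eqref{bridge}, because $P(S|A,U)\succeq w(C-B)w(D-C)/W(U)$ by \eqref{basic}. Consequently
\[\frac{P(C|Z,H)}{P(C|Z)}\preceq\frac{P(C|B,D)}{P(C|Z)}=\frac{\rho(B,C)\,\rho(C,D)}{\rho(B,D)\,\rho(Z,C)}\preceq\chi^2.\]
By symmetry, and since $\alpha'\le\alpha$, the same bound holds for $C'$. Now
\[P(C,C'|Z)^2=P(H|Z)^2\,P(C|Z,H)\,P(C'|Z,H),\]
so \eqref{entropy}, applied to $(C,C')$, yields
\begin{equation}\label{local}
P(H|Z)\succeq\chi^{-4}.
\end{equation}

To remove the conditioning on $Z$, consider $V=C-A$. Apply \eqref{entropy} to $(A,C)$. Since $P(A,C|Z)=\rho(Z,A)P(A,C)$, this and \eqref{near} give
\[P(V|Z)\preceq\frac{\rho(Z,A)}{\rho(Z,C)}\cdot\frac{P(A,C)^2}{\mu(A)\mu(C)}\preceq\chi\,w(V)^2.\]
By \eqref{local},
\[P(V|H)\preceq P(V|Z,H)\le\frac{P(V|Z)}{P(H|Z)}\preceq\chi^5w(V)^2.\]
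The same argument applies to $C'-A=V+H$, and $P(V+H|H)=P(V|H)$. Taking the geometric mean of the two bounds gives $P(V|H)\preceq\chi^5w(V)w(V+H)$. On the other hand, $w(V)w(V+H)/W(H)\preceq P(V|H)$ by \eqref{basic}. This proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:chain}]
Call $\alpha\in\cL$ \emph{least} if $\alpha\preceq\beta$ for every $\beta\in\cL$. We first show that a least level exists almost surely. Fix a vertex $C$, choose $\alpha_0\in\cL$ minimizing $\kappa(C,\cdot)$, and let $\kappa\ge1$ be the minimum. Every level $\alpha\preceq\alpha_0$ has $\kappa(C,\alpha)=\kappa$. Hence for each such $\alpha$,
\begin{equation}\label{descent}
\text{there exists $\beta\in\cL$ with $\beta\preceq\kappa^{-1/30}\alpha$.}
\end{equation}
By \eqref{branches}, choose $B,D$ in distinct branches at $C$ with $\rho(B,C),\rho(C,D)\preceq\alpha_0$. Let $\alpha_1=\rho(B,D)\preceq\alpha_0$. Given any $\beta\in\cL$, choose $A$ beyond $B$ with $\rho(A,B)\preceq\beta$. Letting $\theta\to0$ in Sublemma~\ref{sub:key}, and using \eqref{bridge}, we find that $1\preceq\kappa\beta/\alpha_1$. Thus
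\[\alpha_1\preceq\kappa\beta\qquad\forall\,\beta\in\cL.\]
But sixty applications of \eqref{descent} produce a level $\beta\preceq\kappa^{-2}\alpha_1$. Therefore $\kappa\preceq1$, and $\alpha_1$ is least.

We next construct almost invariant functions. By \eqref{branches} and countable additivity, there are fixed distinct vertices $A,B,C,D$, in this order on a path, such that with positive probability $\rho(A,B)$, $\rho(B,C)$, and $\rho(C,D)$ are all least. Let $R=\rho(B,C)$, and let $S,\alpha$ be as in Sublemma~\ref{sub:key}. On this event $\kappa(C,\alpha)\preceq1$ by definition, and $P(B|S)R\preceq1$ by \eqref{bridge}. So there are a real number $L\ge1$ and an event $\Omega$, of probability $4\theta_0>0$, on which $R$ is least and
\[\rho(A,B)\le LR,\qquad\kappa(C,\alpha)\,P(B|S)\,R\le L.\]
Let $r$ be the distance from $B$ to $A$. Prolong the path from $B$ to $A$, and let $A_t$ be its vertex at distance $t>r$ from $B$. Let $T=T(\theta_0,K)$. For each $t$, Sublemma~\ref{sub:key} shows that
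\begin{equation}\label{persist}
\mathbb P\big(\Omega\cap\{\rho(A_t,B)<R/(TL)\}\big)\le\theta_0.
\end{equation}

In the $j$th space, let $\rho_t\mu$ be the conditional law of $A_t$ given $(B,C)$, with $A_r=A$. Thus $\rho_t(A_t)=\rho(A_t,B)$. Define
\[u_t=Q^{t-r}\big(\rho_r\one_{\{\rho_r\le LR\}}\big),\]
a function on $\Lambda$ depending on $(B,C)$. The measure $u_t\mu$ is the part of $\rho_t\mu$ contributed by the event $\Omega'=\{\rho(A,B)\le LR\}$, which contains $\Omega$. With norms taken in $L^2(\mu)$, we have $\norm{u_r}^2\le LR$. So by the spectral theorem and the Markov property of $Q$,
\begin{equation}\label{heat}
\cE(u_t)\le\frac{LR}{t-r},\qquad u_t\le\min(\rho_t,LR).
\end{equation}
Let $\tau=\theta_0/(TL)$. Conditioning on $(B,C)$ and integrating with respect to $u_t\mu$ shows that each of the events
\[\Omega'\cap\{u_t(A_t)<\theta_0\rho_t(A_t)\},\qquad\Omega'\cap\{u_t(A_t)\ge\tau R\}\cap\{\norm{u_t}^2<\theta_0\tau R\}\]
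has probability at most $\theta_0$. Together with \eqref{persist}, this gives
\begin{equation}\label{mass}
\mathbb P\big(\Omega\cap\{\norm{u_t}^2\ge\theta_0\tau R\}\big)\ge\theta_0.
\end{equation}
Let $L_1=L/(\theta_0\tau)$. Whenever $\norm{u_t}^2\ge\theta_0\tau R$, \eqref{heat} shows that $\psi=u_t/\norm{u_t}$ satisfies
\begin{equation}\label{psi}
\cE(\psi)\le\frac{L_1}{t-r},\qquad\psi^2\le L_1\min(\rho_t,LR).
\end{equation}
The constants $\theta_0$ and $L_1$ do not depend on $t$. Set $\theta=\theta_0/(2L_1)$. Given $\gamma\in(0,1)$, fix $t$ so that $L_1/(t-r)\le\gamma$.

It remains to arrange (iii). Call $(n,m)$ $N$-\emph{bad} if $R\sqrt{\mu(n)\mu(m)}>Nw(m-n)$. Let $q_N$ be the $\rho_t\mu\times\rho_t\mu$ measure of the set of $N$-bad pairs; it is a function of $(B,C)$. Choose vertices $Y_1,Y_1',Y_2,Y_2',\dots$ at distance $t$ from $B$, in distinct branches not containing $C$. Given $(B,C)$, the pairs $(Y_i,Y_i')$ are independent, and each is $N$-bad with probability $q_N$. So for $\gamma'=\gamma/L_1^2$ and every $l$,
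\[\mathbb P\big(\Omega\cap\{q_N>\gamma'\}\big)\le(1-\gamma')^l+\sum_{i\le l}\mathbb P\big(\Omega\cap\{(Y_i,Y_i')\text{ is $N$-bad}\}\big).\]
On $\Omega$ we have $R\preceq\rho(Y_i,Y_i')$, because $R$ is least. By \eqref{near}, each term of the sum therefore tends to $0$ as $N\to\infty$. Choose $l$, and then $N$, so that the right-hand side is less than $\theta_0/2$.

By \eqref{mass}, for infinitely many $j$ the values $z$ of $(B,C)$ for which $\norm{u_t}^2\ge\theta_0\tau R$ and $q_N\le\gamma'$ have total probability at least $\theta_0/2$. For each such $z$, let $\psi_z$ be the corresponding function $\psi$, and let $\pi_z$ be the probability of $z$ divided by $L_1$. The function $\psi_z$ is supported in the communicating class of $B$, so \eqref{psi} gives (i). It also gives (ii), since $\mathbb E\rho_t=1$ by stationarity. Finally, by \eqref{psi} the $N$-bad pairs have $\nu_z\times\nu_z$ measure at most $L_1^2q_N\le\gamma$, while every other pair satisfies
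\[\sqrt{\nu_z(n)\nu_z(m)}\le L_1LR\sqrt{\mu(n)\mu(m)}\le L_1LN\,w(m-n).\]
This is (iii), with $M=L_1LN$.
\end{proof}

\medskip\noindent{\bf Remark.}\ Both theorems hold on every compact connected abelian group, with constants independent of the group. A trigonometric polynomial on such a group has the same distribution as a polynomial $f$ on some torus $\T^n$, whose spectrum has the same $\Lambda(8)$ constant. For large $N$ the spectrum of $f(x,Nx,\dots,N^{n-1}x)$ again has that constant, and the distribution of this function converges to that of $f$. The bound $|\{|f|<c\norm f_2\}|\le\delta$ passes to the limit, and both theorems follow from it. Connectedness cannot be dropped. On $\{\pm1\}^{\mathbb N}$ the Rademacher functions $r_n$ form a $\Lambda(p)$ set for every $p$, yet $|r_1|=|r_2|$, and $r_1+r_2$ vanishes on half of the group.

\end{document}
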